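\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Bb}{\mathfrak{B}}
\newcommand{\Dor}{D_{\mathrm{or}}}

\title{\textbf{Beyond Tight Frames: The Optimal Tradeoff between\\ Bit-Depth and Measurement-Rate in Compressive Sensing}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Laska and Baraniuk bounded the error of recovering a $K$-sparse Gaussian signal in white noise from $M$ measurements of $B$ bits each, when the support is known and the measurement matrix is a tight frame. We determine the smallest error attainable by any matrix, scalar quantizer and decoder. In dimension $N$ and at input signal-to-noise ratio $\rho$, the normalized mean square error is of order
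\[
\min\Big\{1,\ \frac{K}{\rho\min\{M,N\}}+\Big(\frac{K}{M2^{B}}\Big)^{2}\Big\}
\]
for all $B\ge1$ and $M\ge12K$, with no logarithmic factors. Tight frames and Gaussian matrices can miss this rate by a factor of order $\sqrt{M/K}$. We also find the optimal rate when the support is unknown. Under a budget of $\Bb\le N$ bits, the regime change occurs at $\rho\asymp\Bb/K$. Below this level, one bit per measurement is optimal up to a constant factor. Above it, the optimal bit-depth is asymptotic to $\frac12\log_2(\rho K/\Bb)$, and we obtain the optimal error with its exact leading constant.
\end{abstract}

\section{Introduction}

\emph{Compressive sensing} (CS) recovers a sparse vector $x\in\mathbb R^N$ from a small number of linear measurements. A digital CS system with a noisy input records
\begin{equation}\label{eq:model}
y_Q=\Q_B(\Phi(x+n)),\qquad \Phi\in\mathbb R^{M\times N},
\end{equation}
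where the scalar quantizer $\Q_B$ reports which of at most $2^B$ intervals contains each measurement. Throughout, the support $\Omega$ of $x$ is a uniformly random set of size $K$, the nonzero entries are independent $\mathcal N(0,\sigma_x^2)$, and the signal noise $n\sim\mathcal N(0,\sigma_n^2I_N)$ is independent of $x$, with $\sigma_x,\sigma_n>0$. By the \emph{error} of an estimate $\widehat x$ we mean $\E\|x-\widehat x\|_2^2/(K\sigma_x^2)$. We write
\[
\rho=\frac{K\sigma_x^2}{N\sigma_n^2},\qquad
\tau^2=\frac{K}{\rho\min\{M,N\}},\qquad
\epsilon=\frac{K}{M2^B}.
\]
Here $\rho$ is the input signal-to-noise ratio (ISNR), and $\tau^2$ is the error due to \emph{noise folding}, which is present even without quantization.

Laska and Baraniuk~\cite{LB} asked how a bit-budget $\Bb=MB$ should be divided between $M$ and $B$. Their main theorem assumes that $B>1$, that $M<N$, and that $\Phi$ is a tight frame with restricted isometry constant $\delta$. It bounds the error of least squares on the true support by
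\begin{equation}\label{eq:LB}
\frac{2}{1-\delta}\Big((1+4^{-B})\tau^2+\frac KM4^{-B}\Big)+\frac{(M-1)\mathfrak S}{(1-\delta)\sigma_x^2},
\end{equation}
where $\mathfrak S$ is the largest correlation between two quantized measurements. From this bound and from simulations they identified a \emph{quantization compression} (QC) regime at low ISNR, which favors small $B$, and a \emph{measurement compression} (MC) regime at high ISNR, which favors small $M$. However, \eqref{eq:LB} leaves $\mathfrak S$ unestimated, excludes one-bit systems, and has no converse. It therefore cannot establish which bit-depth is best.

In this paper we show that the optimal error is of order $\min\{1,\tau^2+\epsilon^2\}$. The correlation term disappears, the quantization term gains a factor $K/M$, and no further improvement in order is possible.

A rough calculation for $K=1$ explains the construction. Hash the coordinates into $W$ buckets, each of which collects noise of size $\omega$, and arrange the buckets as the leaves of a tree. The sum at the root contains the signal wherever it lies, so only this sum must be read finely over the whole signal range. It also contains the noise of all the other buckets. Those buckets form the subtrees that branch off the path to the signal, and the decoder can subtract their sums. A subtree with $w$ leaves carries noise of size $\omega w^{1/2}$, which $w^{3/4}$ comparisons determine to within $\omega w^{-1/4}$. These errors add up to $O(\omega)$ along a path, while the costs $(W/w)w^{3/4}$ add up to $O(W)$ over the levels. Thus $O(W)$ coarse, non-adaptive measurements reduce the noise to that of a single bucket.

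Section~\ref{sec:background} reviews earlier work. Section~\ref{sec:analysis} states the error bounds, and Section~\ref{sec:budget} applies them to a fixed bit-budget. Section~\ref{sec:discussion} discusses their scope. The theorems are proved in the appendices. The letters $c,C$ denote positive absolute constants that may change from line to line, and subscripts indicate dependence on a parameter.

\section{Background}\label{sec:background}

\subsection{Quantized CS}

Noise folding without quantization is analyzed in~\cite{AE,DLTB}. Without noise, counting quantization cells shows that the worst-case $\ell_2$ error is at least of order $\epsilon$; see~\cite{GVT,JLBB,CY}. Chen and Yuan~\cite{CY} attain this rate up to logarithmic factors, uniformly over sparse signals.

Less is known when both effects are present. Slawski and Li~\cite{SL} determine the best bit-depth for a linear decoder and a Gaussian matrix, and Kamilov, Goyal and Rangan~\cite{KGR} optimize quantizers for message passing. The closest upper bound to ours is that of Matsumoto and Mazumdar~\cite{MM}. For $B=1$, a Gaussian matrix, and independent measurement noise of relative power $1/\rho$, their squared error is
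\begin{equation}\label{eq:MM}
\frac{K}{\rho M}+\frac{K}{\sqrt\rho\,M}+\frac{K^2}{M^2}
\end{equation}
up to logarithmic factors. Lower bounds with the same middle term are known for logistic regression with Gaussian designs~\cite{HM} and for non-adaptive scalar threshold queries~\cite{LS}. Chen and Maleki~\cite{CM} treat perturbations of the signal itself in one-bit CS. Their squared error contains the full energy of the perturbation, which is about $1/\rho$ here. We will see that in model~\eqref{eq:model} the middle term of~\eqref{eq:MM} is forced by well-conditioned matrices and can be removed by other matrices.

\subsection{Sketching toolkit}

Hashing with random signs and majority votes come from Count-Sketch~\cite{CCF}, and the decomposition of a range into subtree sums is standard in streaming~\cite{CoMu}. Nakos~\cite{Nakos} used both to locate large coordinates from one-bit measurements. Estimating a vector on a given support from unquantized measurements, without logarithmic loss, is the set query problem solved by Price~\cite{Price}. Rounds of hashing of geometrically decreasing size appear in~\cite{GLPS}, and our quantizer is a compander~\cite{GN}. The new ingredient is the use of coarsely quantized subtree sums to cancel folded noise at a constant total overhead.

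Our converses use standard tools: cell counting, Fano's inequality in the manner of~\cite{PW,CD}, and the van Trees inequality~\cite{GL}.

\section{Analysis of Optimal Quantized CS Systems}\label{sec:analysis}

Let $\Dor(M,B)$ be the infimum of the error over all matrices, all $B$-bit scalar quantizers, and all \emph{oracle-assisted} decoders, that is, decoders that are given $\Omega$. Let $D(M,B)$ be the same infimum without the oracle. Our lower bounds hold even if each row has its own quantizer, so they cover dithering. Our upper bounds use one quantizer, no dither, and polynomially many arithmetic operations for decoding. Appendix~\ref{app:1} contains the proof of the main result.

\begin{theorem}\label{thm:main}
Let $1\le K\le N$ and $B\ge1$.
\begin{enumerate}
\item[(i)] For every $M\ge1$,
\[
\Dor(M,B)\ge\max\Big\{\frac{\tau^2}{1+\tau^2},\ e^{-2}\min\{1,\epsilon^2\}\Big\}.
\]
The first of these bounds also holds for unquantized measurements.
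\item[(ii)] For every $M\ge12K$, we have $\Dor(M,B)\le C(\tau^2+\epsilon^2)$.
\item[(iii)] For every $\eta>0$ there is $C_\eta$ such that, if $B\ge C_\eta$ and $C_\eta K\le M\le N/C_\eta$, then
\[
\Dor(M,B)\le(1+\eta)\tau^2+C_\eta\epsilon^2.
\]
\end{enumerate}
\end{theorem}

Since $\widehat x=0$ has error $1$, parts (i) and (ii) match up to an absolute constant. The term $\tau^2$ is the cost of noise without quantization, and $\epsilon^2$ is the cost of quantization without noise. There is no additional term for their interaction. Part (iii) replaces the factor $2/(1-\delta)$ on the noise term of~\eqref{eq:LB} by the optimal factor $1+o(1)$.

The proofs of (ii) and (iii) apply to any noise independent of $x$ with $\E n_i^2=\sigma_n^2$ and $\E n_i^4\le\kappa\sigma_n^4$. The constants then depend on $\kappa$.

Removing the oracle costs one further term,
\[
\lambda=\big(\tau^2\log(eN/K)\big)^{3/2},
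\]
which is the energy of the coefficients that are too small to be located. The next result is proved in Appendix~\ref{app:2}.

\begin{theorem}\label{thm:blind}
For all $M,B\ge1$, we have $D(M,B)\ge c\min\{1,\tau^2+\epsilon^2+\lambda\}$. If $M\ge CK(\log(eN/K)+B)$, then
\[
D(M,B)\le C(\tau^2+\epsilon^2+\lambda).
\]
If $B\ge C_\eta$ and $C_\eta K(\log(eN/K)+B)\le M\le N/C_\eta$, then $D(M,B)\le(1+\eta)\tau^2+C_\eta(\epsilon^2+\lambda)$.
\end{theorem}

In this range of $M$, the oracle is therefore worth only a constant factor once $\tau^2\le\log^{-3}(eN/K)$.

The bound~\eqref{eq:LB} concerns tight frames, whereas we design the matrix. The following result, proved in Appendix~\ref{app:3}, shows that this change is necessary.

\begin{theorem}\label{thm:tight}
Suppose that $\Phi\Phi^T\succeq\gamma I_M$ with $\gamma>0$ after the rows of $\Phi$ are scaled to unit length. Then, for any $B$-bit scalar quantizers, every oracle-assisted decoder has error at least
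\[
\Big(1+\frac3\epsilon\sqrt{\frac\rho\gamma}\,\Big)^{-1}.
\]
\end{theorem}

Tight frames have $\gamma=1$, and Gaussian matrices with $M\le N/2$ have $\gamma\ge c$ with high probability. Fix any $B$, let $12K\le M\le N/2$, and take $\rho=4^BM/K$, so that $\tau=\epsilon$. Theorem~\ref{thm:main} gives error at most $C\epsilon^2$. These matrices have error at least $c\epsilon^2\sqrt{M/K}$, whatever the quantizer and decoder.

\section{Performance under a Fixed Bit-Budget}\label{sec:budget}

\subsection{Optimal bit-depth as a function of ISNR}

Let $12K\le\Bb\le N$. Let $B_\star$ minimize $\Dor(\lfloor\Bb/B\rfloor,B)$ over $1\le B\le\Bb$, and let $D_\star$ be the minimum. Put
\[
\nu=\frac{K}{\rho\Bb},\qquad \Gamma=\frac{\rho K}{\Bb},\qquad b=\frac12\log_2\Gamma.
\]

\begin{corollary}\label{cor:regime}
\emph{(QC regime.)} We have
\[
\frac{\nu}{1+\nu}\le D_\star\le\Dor(\Bb,1)\le\min\{1,C(1+\Gamma)\nu\}.
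\]
Hence, when $\Gamma=O(1)$, one-bit measurements come within a constant factor of the same number of unquantized measurements.

\emph{(MC regime.)} If $\Gamma\to\infty$ and $b=o(\Bb/K)$, then
\[
B_\star=(1+o(1))\,b,\qquad D_\star=(1+o(1))\,\frac{K}{2\rho\Bb}\log_2\frac{\rho K}{\Bb}.
\]
\end{corollary}

\begin{proof}
At bit-depth $B$ we have $\tau^2\ge\nu B$ and $\epsilon^2\ge\nu\Gamma B^24^{-B}$. Both are equalities for $B=1$, and both are asymptotic equalities when $\Bb/B\to\infty$. The first claim follows from Theorem~\ref{thm:main}(i) and (ii).

For the second, take $B=\lceil b+\log_2b\rceil$. Then $B$, $M/K$ and $N/M$ tend to infinity and $\epsilon^2=O(\nu)$. Part (iii) gives $D_\star\le(1+o(1))\nu b$. Note that $\nu b=(K/\Bb)^2b/\Gamma\to0$. For $b\ge2$, any $B\le b$ has $B2^{-B}\ge b2^{-b}$, and hence error at least $e^{-2}\min\{1,\nu b^2\}\gg\nu b$. So eventually $B_\star>b$. Both conclusions now follow from $D_\star\ge\nu B_\star/(1+\nu B_\star)$.
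\end{proof}

With Theorem~\ref{thm:blind} in place of part (iii), the same proof gives the MC statement without the oracle whenever $b^2+\log^2(eN/K)=o(\Bb/K)$, since then $\lambda=o(\tau^2)$.

The transition at $\rho\asymp\Bb/K$ rises with the budget. The simulations in~\cite{LB} show the same trend, although they use Gaussian matrices. The bound~\eqref{eq:LB} does not predict it: when $\mathfrak S$ is dropped and $\delta$ is fixed, its minimizing bit-depth does not depend on $\Bb$.

\subsection{Two bit-depths}

Systems that mix coarse and fine converters have been studied in parameter estimation~\cite{BR}. In our setting a few fine measurements eliminate the quantization term. The proof is at the end of Appendix~\ref{app:1}.

\begin{corollary}\label{cor:mixed}
Let $M\ge12K$. At every ISNR, oracle-assisted error $C\tau^2$ is attained by $M$ one-bit measurements together with at most $CK\log(M/K)$ measurements of bit-depth $B'=\lceil\frac12\log_2((1+\rho)M/K)\rceil$.
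\end{corollary}

Suppose that $\log(\Bb/K)\log((1+\rho)\Bb/K)\le c\Bb/K$, and take $M=\lfloor\Bb/2\rfloor$. This system fits the budget and has error at most $C\nu$. By Theorem~\ref{thm:main}(i), no allocation of bits can beat $\nu/(1+\nu)$. In this range, the factor $b$ in the MC regime is thus exactly the price, up to a constant, of using a common bit-depth.

\section{Discussion}\label{sec:discussion}

Without quantization, only the row space of $\Phi$ matters in~\eqref{eq:model}, so nothing is lost by assuming a tight frame. With quantization, correlation between the noise in different measurements becomes useful. It allows the noise-folding limit and the cell-counting limit to be reached together.

Like~\eqref{eq:LB}, our bounds are averages over the signal model and assume that no noise is added after $\Phi$. They are not uniform guarantees of the kind proved in~\cite{CY}. Our matrices are tuned to $K$, $\sigma_x$ and $\sigma_n$, and they repeat rows with precise gains. We have not optimized the absolute constants, and the exact leading constant for bounded $B$ remains open.

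\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:1}

In all appendices we scale so that $\sigma_x=1$, and we write $u=x+n$ and $L=2^B$. Then
\[
1/\rho=N\sigma_n^2/K,\qquad \tau^2=N\sigma_n^2/\min\{M,N\}.
\]
We construct random matrices, known to the decoder, and bound the error averaged over their randomness. Some realization does at least as well. Unused rows are set to zero.

We first show that $r$ rescaled copies of one row act as a quantizer with about $rL$ levels.

\begin{lemma}\label{lem:meter}
For each $B\ge1$ there is a $B$-bit quantizer $\Q_B$, with a threshold at $1$, that has the following property. For every integer $r\ge1$ and every $s>0$ there are gains $c_1,\dots,c_r$ such that, for all real $t$, the outputs $\Q_B(c_it)$ determine an estimate $\hat t$ with
\[
|t-\hat t|\le\min\Big\{|t|,\ \frac{s+t^2/s}{T}\Big\},\qquad T=\frac{rL}{96}.
\]
\end{lemma}

\begin{proof}
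By rescaling we may take $s=1$. Call a finite set $\mathcal P\subset(0,1]$ a $T$-net if $1\in\mathcal P$ and consecutive points of $\mathcal P\cup\{0\}$ are at most $1/T$ apart. Suppose that the outputs compare $t$ with $\pm p$ and $\pm1/p$ for all $p$ in a $T$-net. Let $\hat t$ be the point of least modulus in the closure of the interval consistent with the outputs. Then $\hat t$ lies between $0$ and $t$, and no comparison point lies strictly between $\hat t$ and $t$. If $|t|\le1$, this gives $|t-\hat t|\le1/T$. If $|t|>1$, it gives $|\hat t|\ge1$ and $|1/\hat t-1/t|\le1/T$, so $|t-\hat t|\le t^2/T$. It remains to realize such a net.

For $B\le2$, use the single threshold $1$. Each gain compares $t$ with one nonzero number of our choice. If $r\ge4$, we obtain the equally spaced $\lfloor r/4\rfloor$-net, and $\lfloor r/4\rfloor\ge T$. If $r\le3$, then $\hat t=0$ already satisfies the claim.

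For $B\ge3$, put $\ell=L/4$ and use the $L-2$ thresholds $\pm k/\ell$, $\pm\ell/k$ with $1\le k\le\ell$. Unit gain gives an $\ell$-net, which suffices if $r<24$. Otherwise choose a power of two $q$ with $r/24<q\le r/12$. Use the gains $g$ and $1/g$ for all
\[
g=(m+i/\ell)/q,\qquad m\in\{1,2,4,\dots,q\},\quad i\in\{0,1,\dots,2m\}.
\]
These are at most $12q\le r$ gains. They compare $t$ with the numbers $\pm k(m+i/\ell)/(q\ell)$ and with their reciprocals. For fixed $m$ and $\ell/2\le k\le\ell$, the numerators $k(m+i/\ell)$ run from $km$ to at least $(k+1)m$ in steps of at most $1$. So the numerators leave no gap longer than $1$ in any interval $[m\ell/2,m\ell]$. They also include $1,\dots,\ell$ and $q\ell$. We obtain a $q\ell$-net, and $q\ell\ge T$.
\end{proof}

We call this group of rows a \emph{meter} with scale $s$ and resolution $T$. For any decomposition $t=v+w$,
\begin{equation}\label{eq:meter}
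|t-\hat t|\le2|v|+\frac{s+4w^2/s}{T}.
\end{equation}
Indeed, use the first bound of the lemma if $|v|\ge|w|$ and the second otherwise.

To cover Theorem~\ref{thm:blind} as well, we allow an imperfect support. A random set $S$ is \emph{admissible} if $|S|\le K$ and $\mathbb P(j\in S\setminus\Omega)\le(K/N)^2$ for every $j$. Define
\[
\beta=\frac1K\E\|x_{S^c}\|_2^2,\qquad \|Z\|_S=\Big(\frac1K\E\sum_{j\in S}Z_j^2\Big)^{1/2}.
\]
The set $S=\Omega$ is admissible, with $\beta=0$. Splitting $S$ into $S\cap\Omega$ and $S\setminus\Omega$ and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:moments}
\E\sum_{j\in S}n_j^k\le K\,\E n_1^k+N(\E n_1^{2k})^{1/2}\frac KN\le CK\sigma_n^k,\qquad k=2,4.
\end{equation}
We will estimate $u_j$ for $j\in S$, and set $\widehat x=\hat u$ on $S$ and $\widehat x=0$ elsewhere. By~\eqref{eq:moments},
\begin{equation}\label{eq:final}
\Big(\frac1K\E\|x-\widehat x\|_2^2\Big)^{1/2}\le\|\hat u-u\|_S+C\sigma_n+\sqrt\beta .
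\end{equation}
In Lemmas~\ref{lem:forest}--\ref{lem:sharp}, the decoder is given an admissible $S$, and the matrix is drawn independently of $(x,n,S)$. The next lemma carries out the noise cancellation.

\begin{lemma}\label{lem:forest}
Let $a\ge2$, $G\ge K$ and $H\ge0$ be integers with $W=Ga^{4H}\le N$, and put $\omega^2=N\sigma_n^2/W$. There is a design, called a \emph{forest}, that consists of $G$ root meters and at most $Wa/(a-1)$ other rows. It estimates $u_j$ for certain indices $j\in S$, called \emph{isolated}. Given $(x,n,S)$, each $j\in S$ fails to be isolated with probability at most $K/G$. If the root meters have resolution $T$, then
\begin{equation}\label{eq:forest}
\big\|(\hat u-u)\mathbf 1_{\mathrm{isolated}}\big\|_S\le\Big(1+\frac{Ca^4}{L}\Big)\omega+C\,\frac{1+\omega\sqrt{W/G}}{T}+C\sqrt\beta .
\end{equation}
\end{lemma}

\begin{proof}
Take $G$ complete trees of arity $a^4$ and height $H$, with $W$ leaves in total. Independently assign to each index $i$ a uniform leaf and a uniform sign $\varsigma_i$. Write $i\in I$ if the leaf of $i$ lies at or below the node $I$, and put $U_I=\sum_{i\in I}\varsigma_iu_i$. Let $s_h=a^{2h}\omega$.

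At each node of height $h<H$, measure $U_I$ by a meter with $a^{3h}$ rows and scale $s_h$. This takes $\sum_{h<H}Wa^{-h}\le Wa/(a-1)$ rows. At each root use the scale $s=1+s_H=1+\omega\sqrt{W/G}$. Since $G\le N$, we have $s\ge1+\sigma_n$.

Call $j\in S$ isolated if its tree contains no other index of $S$. A union bound gives the stated probability. For isolated $j$, let $R$ be its root and $I_0$ its leaf. Let $\mathcal S_j$ consist of the siblings of the non-root nodes on the path from $I_0$ to $R$. There are $a^4-1$ of them at each height $h<H$. Together with $I_0$ they partition the leaves below $R$. Set
\[
\hat u_j=\varsigma_j\Big(\hat U_R-\sum_{I\in\mathcal S_j}\hat U_I\Big).
\]
Define
\[
w_I=\sum_{i\in I,\ i\notin S}\varsigma_in_i,\qquad
v_I=\sum_{i\in I,\ i\notin S}\varsigma_ix_i,\qquad
V=\sum_{i\in R,\ i\notin S}|x_i| .
\]
Then $U_I=w_I+v_I$ for $I\in\mathcal S_j$, while $U_{I_0}$ and $U_R$ contain the extra term $\varsigma_ju_j$. By~\eqref{eq:meter},
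\begin{equation}\label{eq:pointwise}
|\hat u_j-u_j|\le|w_{I_0}|+4V+\sum_{I\in\mathcal S_j}\frac{96\,(s_h+4w_I^2/s_h)}{a^{3h}L}+\frac{s+8(u_j^2+w_R^2)/s}{T},
\end{equation}
where $h$ denotes the height of $I$.

Let $\E'$ denote expectation given $(x,n,S)$ and the leaves and signs of the indices in $S$. An index outside $S$ falls below a given node of height $h$ with probability $p=a^{4h}/W\ge1/N$. Independence and the random signs give
\[
\E'w_{I_0}^2\le\frac{\|n\|_2^2}{W},\qquad
\E'w_I^4\le p\|n\|_4^4+3p^2\|n\|_2^4\le4Np^2\|n\|_4^4 .
\]
Since $x$ is $K$-sparse and $G\ge K$, we also have
\[
\E'V^2\le\frac{\|x_{S^c}\|_2^2}{G}+\frac{\|x_{S^c}\|_1^2}{G^2}\le\frac{2\|x_{S^c}\|_2^2}{K}.
\]
These three bounds do not depend on $j$, and their means are $\omega^2$, $12s_h^4$ and $2\beta$. Also, \eqref{eq:moments} gives $\|(u_j^2)_j\|_S\le C(1+\sigma_n^2)\le Cs^2$.

Now apply the triangle inequality for $\|\cdot\|_S$ to~\eqref{eq:pointwise}, using $|S|\le K$. The four terms contribute at most $\omega$, $C\sqrt\beta$, $Ca^4\omega L^{-1}\sum_{h\ge0}a^{-h}$ and $Cs/T$, respectively.
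\end{proof}

Indices that are never isolated will be estimated by least squares.

\begin{lemma}\label{lem:dense}
There is a design consisting of $6K$ meters such that, if they have resolution $T$,
\[
\|\hat u-u\|_S^2\le C\Big(\frac1\rho+\beta+\frac{1+1/\rho}{T^2}\Big).
\]
\end{lemma}

\begin{proof}
Let $A$ be a $6K\times N$ standard Gaussian matrix. Measure each entry of $Au$ with scale $s$, where $s^2=K(1+1/\rho)=\E\|u\|_2^2$. Let $z$ be the vector of meter errors. Least squares on $S$ gives
\[
\hat u_S-u_S=A_S^\dagger(A_{S^c}u_{S^c}+z).
\]

By~\cite[Proposition~10.4]{HMT}, a standard Gaussian $(k+p)\times k$ matrix $X$ with $k\ge2$ and $p\ge4$ satisfies
\[
\mathbb P\Big(\|X^\dagger\|\ge \frac{e\sqrt{k+p}}{p+1}\,t\Big)\le t^{-(p+1)},\qquad t\ge1.
\]
Take $k=2K$ and $p=4K$, and let $\E'$ condition on $(x,n,S)$. Deleting columns cannot decrease the least singular value, so $\E'\|A_S^\dagger\|^4\le C/K^2$.

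The entries of $A_{S^c}u_{S^c}$ and $Au$ are conditionally Gaussian. Lemma~\ref{lem:meter} therefore gives
\[
\big(\E'\|A_{S^c}u_{S^c}+z\|_2^4\big)^{1/2}\le CK\Big(\|u_{S^c}\|_2^2+\frac{s^2+\|u\|_2^4/s^2}{T^2}\Big).
\]
Apply Cauchy--Schwarz, take expectations, and divide by $K$. The claim follows from $\E\|u\|_2^4\le Cs^4$ and $\E\|u_{S^c}\|_2^2\le2K(\beta+1/\rho)$.
\end{proof}

We next combine forests of decreasing size.

\begin{lemma}\label{lem:cascade}
If $M\ge12K$, there is a design with at most $M$ rows for which $\|\hat u-u\|_S^2\le C(\tau^2+\epsilon^2+\beta)$.
\end{lemma}

\begin{proof}
Put $M'=\min\{M,N\}$, $G=16K$ and $a=2$. Let $t_0\ge0$ be the number of integers $t\ge1$ with $2^{-t}M'/16\ge G$. Then $2^{-t_0}\le512K/M'$.

For each $1\le t\le t_0$ draw an independent forest. Its number of leaves $W_t$ is the largest number of the form $G16^H$ not exceeding $2^{-t}M'/16$. Give each of its root meters $\lfloor2^{-t}M/(8G)\rfloor$ rows. This forest uses at most $2^{-t}M/4$ rows, and its parameters satisfy
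\[
\omega_t^2\le C2^t\tau^2,\qquad 1/T_t\le C2^t\epsilon,\qquad \sqrt{W_t/G}\,/\,T_t\le C.
\]
So the square of the bound~\eqref{eq:forest} is at most $C4^t(\tau^2+\epsilon^2+\beta)$. Add an independent copy of the design in Lemma~\ref{lem:dense}, with $\lfloor M/(12K)\rfloor$ rows per meter. It uses at most $M/2$ rows and has $1/T\le C\epsilon\le C$.

Estimate $u_j$ from the first forest in which $j$ is isolated, or by least squares if there is none. Given $(x,n,S)$, the first $t$ forests all fail with probability at most $16^{-t}$, independently of the remaining designs. Hence
\[
\|\hat u-u\|_S^2\le C\sum_{t\ge1}16^{1-t}4^t(\tau^2+\epsilon^2+\beta)+C\,16^{-t_0}(1/\rho+\epsilon^2+\beta).
\]
The series converges, and $16^{-t_0}/\rho\le512\tau^2$.
\end{proof}

To obtain the sharp constant, we spend almost all rows on the leaves of one forest.

\begin{lemma}\label{lem:sharp}
Let $a\ge10$ be an integer, $L\ge a^5$, and $a^8K\le M\le N$. There is a design with at most $(1-1/a)M$ rows for which $\|\hat u-u\|_S^2\le(1+C/a)\tau^2+C_a(\epsilon^2+\beta)$.
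\end{lemma}

\begin{proof}
Let $H\ge0$ be the largest integer with $a^{3+4H}K\le(1-4/a)M$, and put $G=\lfloor(1-4/a)Ma^{-4H}\rfloor$. Then
\[
a^3K\le G<a^7K,\qquad (1-5/a)M\le W\le(1-4/a)M.
\]
Give each root meter $\lfloor M/(aG)\rfloor\ge1$ rows. The forest uses at most $(1-3/a)M+M/a$ rows. We have $\omega\le(1+C/a)\tau$, $1/T\le Ca^8\epsilon$ and $\sqrt{W/G}/T\le Ca/L$. So the bound~\eqref{eq:forest} is at most
\[
(1+C/a)\tau+Ca^8\epsilon+C\sqrt\beta .
\]
Square it using $(\alpha+\alpha')^2\le(1+1/a)\alpha^2+(1+a)\alpha'^2$.

For the indices that are not isolated, use an independent design from Lemma~\ref{lem:cascade} with $\lfloor M/a\rfloor$ rows. Each index needs it with conditional probability at most $a^{-3}$. It therefore adds at most $Ca^{-3}(a\tau^2+a^2\epsilon^2+\beta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $S=\Omega$. Part (ii) follows from Lemma~\ref{lem:cascade} and~\eqref{eq:final}, since $\sigma_n\le\tau$. Part (iii) follows from Lemma~\ref{lem:sharp} and~\eqref{eq:final} with $a$ large in terms of $\eta$, since $M\le N/a^2$ gives $\sigma_n\le\tau/a$.

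For (i), let $\Pi$ be the orthogonal projection onto the row space of $\Phi$. The data are a function of $\Pi u$. Given $\Omega$ and $\Pi u$, the posterior covariance of $x_\Omega$ is $(I_K+\Pi_{\Omega\Omega}/\sigma_n^2)^{-1}$. Moreover $\E\operatorname{Tr}\Pi_{\Omega\Omega}\le K\min\{M,N\}/N$. Jensen's inequality, over the eigenvalues and over $\Omega$, shows that the error is at least
\[
\Big(1+\frac{\E\operatorname{Tr}\Pi_{\Omega\Omega}}{K\sigma_n^2}\Big)^{-1}\ge\frac{\tau^2}{1+\tau^2}.
\]

For the other bound, reveal both $\Omega$ and $n$. The thresholds define at most $m=\max\{ML,K\}$ affine hyperplanes in the space $\mathbb R^K$ of amplitudes. These cut out at most $J=(em/K)^K$ cells. Off a null set, the estimate thus takes at most $J$ values. By the Gaussian distortion-rate bound~\cite{CT}, such an estimate of a standard Gaussian vector in $\mathbb R^K$ has mean square error at least $KJ^{-2/K}$. Finally, $J^{-2/K}=e^{-2}\min\{1,\epsilon^2\}$.
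\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mixed}]
Use the design of Lemma~\ref{lem:cascade} with $B=1$ and $S=\Omega$. Replace each root meter and each least-squares meter by one row of bit-depth $B'$. There are $16Kt_0+6K\le CK\log(M/K)$ such rows, each with resolution $T=2^{B'}/96$. Since $\omega_t^2W_t/G\le1/\rho$, every squared term involving $T$ is at most $C(1+1/\rho)4^{-B'}\le CK/(\rho M)\le C\tau^2$. The rest of the argument is unchanged.
\end{proof}

\section{Proof of Theorem~\ref{thm:blind}}\label{app:2}

We first produce an admissible set from threshold tests.

\begin{lemma}\label{lem:support}
If $M\ge CK(\log(eN/K)+B)$, then at most $M$ rows suffice to compute an admissible $S$ with $\beta\le C(\lambda+\tau^{5/2}+\epsilon^2)$.
\end{lemma}

\begin{proof}
If $\tau>1$, take $S=\emptyset$. Otherwise put $\zeta=\max\{\tau,\epsilon\}\le1$ and
\[
p=\Big(\frac{K\zeta}{eN}\Big)^6,\qquad r=\lceil8\log(1/p)\rceil,\qquad W=\Big\lfloor\frac M{2r}\Big\rfloor,\qquad\theta=26\tau\sqrt r .
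\]
Since $\zeta\ge\epsilon$, we have $r\le49(\log(eN/K)+\log(M/K)+B)$. The hypothesis, with $C$ large, then gives $W\ge8K$ and $W\ge M/(4r)$.

In each of $r$ independent rounds, hash the indices into $W$ buckets with random signs. Test whether each signed bucket sum of $u$ exceeds $\theta$ in modulus, using two rows with gains $\pm1/\theta$. Let $S_0$ contain the indices whose bucket tests positive in more than half of the rounds.

Fix $x$ and $j$. The bound $\mathbb P(\chi_N^2\ge N+2\sqrt{NM}+2M)\le e^{-M}$ of~\cite{LM} and the Gaussian tail bound show that, with probability at least $1-2p$,
\[
\|n\|_2^2\le5\sigma_n^2\max\{M,N\}=5\tau^2M\qquad\text{and}\qquad|n_j|<\theta/2 .
\]
Condition on such an $n$. Call a round bad if the bucket of $j$ contains another index of $\Omega$, or if the signed noise from the other indices in that bucket has modulus at least $\theta/2$. By a union bound and Chebyshev's inequality, a round is bad with probability at most
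\[
\frac KW+\frac{4\|n\|_2^2}{W\theta^2}\le\frac18+\frac{80}{676}<\frac14 .
\]
In any other round, the test is negative if $x_j=0$ and positive if $|x_j|\ge2\theta$. By Hoeffding's inequality, at least half of the rounds are bad with probability at most $e^{-r/8}\le p$. So, given $x$, an index of either kind is misclassified with probability at most $3p\le(K/N)^2$.

If $|S_0|>K$, delete arbitrary indices until $K$ remain. The resulting set $S$ is admissible. At most $F=|S_0\setminus\Omega|$ indices are deleted, and $\E F\le3pN\le K\zeta^6$. Their energy is at most $\sqrt F\,\|x\|_4^2$, which has mean at most $\sqrt3K\zeta^3$. Thus, for a standard Gaussian $\xi$,
\[
\beta\le\E[\xi^2;\,|\xi|<2\theta]+3p+\sqrt3\zeta^3\le C(\theta^3+\zeta^3).
\]
Finally, $\theta^3\le C\tau^3(\log(eN/K)+\log(1/\tau))^{3/2}\le C(\lambda+\tau^{5/2})$ and $\zeta^3\le\tau^{5/2}+\epsilon^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
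Applying Lemma~\ref{lem:support} with $\lfloor M/a\rfloor$ rows gives $\beta\le C_a(\lambda+\tau^{5/2}+\epsilon^2)$. Since $\tau^3\le\lambda$, we have $\tau^{5/2}\le\alpha\tau^2+\lambda/\alpha$ for every $\alpha>0$. For the first upper bound, take $a=2$ and $\alpha=1$, and use Lemma~\ref{lem:cascade} on the remaining rows. For the second, use Lemma~\ref{lem:sharp}, choosing first $a$ large and then $\alpha$ small in terms of $\eta$. In both cases conclude by~\eqref{eq:final} as before.

For the lower bound, Theorem~\ref{thm:main}(i) leaves only $D\ge c\min\{1,\lambda\}$ to prove. Put $J=\lfloor N/K\rfloor$. If $J<16$, then $\min\{1,\lambda\}\le C\min\{1,\tau^2\}$ and we are done. Otherwise generate $\Omega$ by drawing $K$ disjoint blocks of size $J$ uniformly at random, and then one uniform index from each block.

Fix one block, and let $j$ be its index in $\Omega$. Reveal all the blocks, the signal outside this block, and the amplitude $x_j=t$. The data are then a function of $\Pi(te_j+n)$, with $\Pi$ as in Appendix~\ref{app:1}. The relative entropy of this vector with respect to $\Pi n$ is $t^2\Pi_{jj}/(2\sigma_n^2)$. Averaging over $j$ and over the blocks bounds the conditional mutual information about $j$ by $t^2/(2\tau^2)$. By Fano's inequality, any guess of $j$ is wrong with probability at least
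\[
1-\frac{t^2/(2\tau^2)+\log2}{\log J}\ge\frac12\qquad\text{when }t^2\le\tfrac12\tau^2\log J .
\]
An estimate with squared error below $t^2/2$ on the block identifies $j$, because the candidates $te_i$ are $\sqrt2|t|$ apart. The mean square error on the block is therefore at least
\[
\tfrac14\E\big[\xi^2;\ \xi^2\le\tfrac12\tau^2\log J\big]\ge c\min\{1,\lambda\}.
\]
Sum over the $K$ blocks and divide by $K$.
\end{proof}

\section{Proof of Theorem~\ref{thm:tight}}\label{app:3}

We first show that a measurement with independent noise is informative only near a threshold.

\begin{lemma}\label{lem:fisher}
Let $g$ be standard Gaussian, and let $\Q$ have at most $L$ interval cells. The Fisher information $\mathcal I(t)$ about $t$ in $q=\Q(t+\sigma g)$ satisfies $\int_{\mathbb R}\mathcal I(t)\,dt\le8\sqrt{2/\pi}\,L/\sigma$.
\end{lemma}

\begin{proof}
We have $\sigma^2\mathcal I(t)=\E[(\E[g\mid q])^2]\le1$. Let $\sigma d$ be the distance from $t$ to the nearest threshold, and put $\psi(d)=\E[g^2;\,|g|\ge d]$. We claim that $\sigma^2\mathcal I(t)\le2\psi(d)$.

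For $d\le1$ this holds because $\psi(1)>1/2$. For $d>1$, let $F$ be the event that $t+\sigma g$ lies in the cell of $t$. Then $F^c\subseteq\{|g|\ge d\}$ and $\mathbb P(F^c)\le\mathbb P(F)$. By Jensen's inequality the other cells contribute at most $\psi(d)$. The cell of $t$ contributes $\E[g;F]^2/\mathbb P(F)=\E[g;F^c]^2/\mathbb P(F)$, which is at most $\psi(d)$ by Cauchy--Schwarz.

Now bound the term for the nearest threshold by the sum over all thresholds, and integrate using $\int_{\mathbb R}\psi(|v|)\,dv=2\E|g|^3=4\sqrt{2/\pi}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Absorb the row lengths into the quantizers, so that the rows $\phi_i$ are unit vectors. Put $\sigma=\sqrt\gamma\,\sigma_n$. The vector $\Phi n$ is distributed as $\sigma g+n'$, where $g\sim\mathcal N(0,I_M)$ and $n'$ is an independent Gaussian vector. Reveal $\Omega$ and $n'$. The latter only shifts the thresholds.

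The outputs are now independent given $x_\Omega$. Their Fisher information matrix $\mathcal J$ has trace $\sum_i\alpha_i^2\,\mathcal I_i(\langle\phi_i,x\rangle)$, where $\alpha_i=\|(\phi_i)_\Omega\|_2$. If $\alpha_i>0$, the density of $\langle\phi_i,x\rangle$ is at most $1/(\alpha_i\sqrt{2\pi})$. Lemma~\ref{lem:fisher} and $\E\alpha_i\le\sqrt{K/N}$ give
\[
\E\operatorname{Tr}\mathcal J\le\frac{8L}{\pi\sigma}\sum_i\E\alpha_i\le3ML\sqrt{\rho/\gamma}.
\]
For a standard Gaussian prior on $\mathbb R^K$, the van Trees inequality~\cite{GL} states that every estimate has mean square error at least $K^2/(K+\E\operatorname{Tr}\mathcal J)$. Apply it given $(\Omega,n')$, average using Jensen's inequality, and divide by $K$.
\end{proof}

\end{document}
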